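# How Context-Free Does Your Model Need to Be? Exact Constrained Sampling in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The known exact samplers for a black-box language model (LM) conditioned on a grammar learn one prefix at a time, and on global constraints they need exponentially many LM calls. We show that the cost is instead controlled by the model's *context sensitivity*: the largest factor by which the surrounding text changes the conditional law of one constituent. Given a bound $K$ on it, we sample exactly under any context-free grammar, ambiguous or not, in expected polynomial time, however small the valid mass is. The number of calls grows as $K^2$, and we prove that this exponent is optimal even for approximate sampling. A sharp threshold follows. If the tokens more than $k$ positions back can move a log-probability by at most $\nu_k$, then constrained sampling at length $H$ is polynomial if and only if $\sum_{k<H}\nu_k=O(\log H)$. Finally, for an arbitrary LM and an unambiguous grammar, we turn a pilot of exact samples into a sampler whose cost per sample does not depend on the valid mass. Its error is controlled by the information that typical constituents share with their contexts, and can be certified on held-out samples with no assumption on the model.

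## 1 Introduction

Fuzzers, molecule generators and program synthesizers need samples from an LM $P$ conditioned on a constraint $\mathcal L$. Masking invalid tokens produces valid outputs from the wrong distribution (Park et al., 2024). Constrained Adaptive Rejection Sampling (CARS; Parys et al., 2026) produces the right one, by storing the invalid continuations of every prefix it visits.

Anonymous (2026) computes the cost of CARS in closed form and asks for which constraints and models exact sampling is affordable at all. That analysis ends at *global* constraints, where the mistakes are spread over many rare prefixes. There a prefix-based method learns almost nothing, and the advice is to give up exactness or change the prompt. Two questions remain. *(i)* **Speed:** can an exact sampler of another kind handle global constraints at polynomial cost? *(ii)* **Scope:** what property of the model decides this?

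Some property is needed, because conditioning a general autoregressive model is intractable (Pachet & Roy, 2026). Existing polynomial guarantees assume an explicit tractable model, such as a hidden Markov model (HMM; Zhang et al., 2024; Sun & Meel, 2026), or good estimates of the probability of completing each prefix validly (Rohatgi et al., 2025). *We ask for a guarantee that concerns the LM itself, uses it only as a black box, and covers every context-free grammar.*

Our unit of learning is the *constituent*: a substring derived from one nonterminal. A prefix helps only those sequences that begin with it. A constituent can be placed in every valid sequence that has the same nonterminal over the same positions. What matters is how much the LM's preferences among constituents change from one such context to another.

**Speed: how many calls does an exact sample take?** If they change by at most a factor $K$, an exact sample of length at most $H$ costs $K^2$ times a fixed polynomial (Theorem 3.1). A parse tree has up to $2H-1$ constituents, so the factors $K$ could compound exponentially. The main step is to show that, for a suitable particle version of the inside algorithm, they do not.

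**Scope: which models are affordable?** The factor $K^2$ is necessary (Theorem 4.1). For models described by the decay of their memory, we locate the boundary between polynomial and superpolynomial cost (Theorem 4.2). The boundary is the same for exact and approximate sampling, and the same for regular and context-free constraints. Beyond context-free constraints, bounded memory no longer suffices (Proposition 4.3).

**What a pilot run buys.** A worst-case bound $K$ may be large or unknown. Theorem 5.1 replaces it by a quantity defined on typical valid outputs, at the price of a pilot of exact samples and an error that can be measured.

## 2 Rethinking constrained sampling through constituents

The vocabulary $\Sigma$ contains an end marker $\dashv$. We write $P(x\mid u)$ for the probability that the LM continues $u$ with $x$. Every next-token probability is at least $2^{-b}$, for a known $b\ge1$. An *LM call* follows one sequence of at most $H$ tokens, chosen by the sampler in any way, and reveals the next-token distribution at each proper prefix. One call can thus draw a sequence or evaluate $P(w)$. Running time counts exact arithmetic operations and draws from explicit distributions.

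The grammar $G$ is in Chomsky normal form over $\Sigma$, with start symbol $S$ and $g\ge1$ binary rules. Each of its sentences ends with its only $\dashv$. The constraint $\mathcal L\neq\emptyset$ is the set of its sentences of length at most $H$. The *valid mass* is $Z=P(\mathcal L)$, and the target is $\pi(w)=P(w)/Z$ on $\mathcal L$.

**Items and contexts.** For a nonterminal $A$ and $0\le i<j\le H$, let $\alpha=(A,i,j)$, and let $L_\alpha$ be the set of strings of length $j-i$ derived from $A$. A *context* of $\alpha$ is a pair of token strings $(u,v)$ with $|u|=i$, $j+|v|\le H$ and $S\Rightarrow^*uAv$. Then $uL_\alpha v\subseteq\mathcal L$. We call $\alpha$ an *item* if $L_\alpha\ne\emptyset$ and $\alpha$ has a context. Its *span* is $(i,j]$ and its *width* is $j-i$.

A *branch* of $\alpha$ is a pair of items $\beta=(B,i,k)$, $\gamma=(C,k,j)$ with a rule $A\to BC$. There are $M\le(2g+1)H^2$ items and at most $gH^3$ branches. Dynamic programming finds them, and one context per item, without the LM. The *root* items $(S,0,\ell)$ have only the empty context, and their languages partition $\mathcal L$.

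Fix an order on the branches of each item. For $\alpha$ of width at least two, the *canonical branch* of $x\in L_\alpha$ is the first $(\beta,\gamma)$ with $x\in L_\beta L_\gamma$. Recursing gives the *canonical parse* of $x$, which a chart parser computes in polynomial time.

**Context sensitivity.** The law of a constituent given everything around it is

$$P_\alpha(x\mid u,v)=\frac{P(uxv)}{\sum_{x'\in L_\alpha}P(ux'v)},\qquad x\in L_\alpha .$$

The *context sensitivity* of $P$ on $G$ is

$$\kappa=\max\ \frac{P_\alpha(x\mid u,v)}{P_\alpha(x\mid u',v')},$$

where the maximum is over items $\alpha$, strings $x\in L_\alpha$ and pairs of contexts of $\alpha$. It depends only on the relative probabilities of valid sequences, so the size and location of the invalid mass play no role.

If $G$ is unambiguous and $\pi$ is proportional to a product of rule weights, which may depend on position, then $\kappa=1$. A model with small $\kappa$ need not be close to such a product. For example, take a two-state Markov chain that repeats its last token with probability $0.6$, and a right-linear grammar for all binary strings of a given length that does not record the last token. Then $\kappa=O(1)$. But rule weights give only product distributions, and the chain is at divergence $\Omega(H)$ from each of them.

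**One pass.** Algorithm 1 gives each item a sparse table $c_\alpha:L_\alpha\to[0,\infty)$ that estimates the constant function $1$. To decide which strings to keep, it scores them inside $R$ *reference contexts* $(u_{\alpha,r},v_{\alpha,r})$:

$$f_{\alpha,r}(x)=P(u_{\alpha,r}\,x\,v_{\alpha,r}).$$

Until Section 5 we take $R=1$ and choose the reference arbitrarily.

> **Algorithm 1** (one pass, with $N$ draws per branch).
>
> For each item $\alpha$, in order of increasing width:
>
> 1. If $\alpha$ has width one, set $c_\alpha\equiv1$. Otherwise start from $c_\alpha\equiv0$. For each branch $(\beta,\gamma)$, draw $N$ independent pairs $(y,z)\sim q_\beta\times q_\gamma$. For each draw such that $(\beta,\gamma)$ is the canonical branch of $yz$, add to $c_\alpha(yz)$ the amount
> $$\frac{c_\beta(y)\,c_\gamma(z)}{N\,q_\beta(y)\,q_\gamma(z)}.$$
> 2. Set
> $$m_{\alpha,r}=\sum_x c_\alpha(x)f_{\alpha,r}(x),\qquad q_\alpha(x)=\frac1R\sum_{r=1}^R\frac{c_\alpha(x)f_{\alpha,r}(x)}{m_{\alpha,r}}.$$
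>
> Write $c(w)=c_{(S,0,|w|)}(w)$. Return $\hat Z=\sum_w c(w)P(w)$ and a sequence $w$ drawn with probability $c(w)P(w)/\hat Z$.

Draws at an item's first branch are always canonical, so every $m_{\alpha,r}$ is positive. A pass makes at most $RNgH^3$ calls at items of width at least two. The $O(RgH|\Sigma|)$ calls at width one are the same in every pass and are made once.

**Planting.** For $w\in\mathcal L$, the pass *planted at $w$* differs in one way. At each branch of the canonical parse of $w$, the first of the $N$ draws is replaced by the pair that $w$ uses there. We write $\mathbb E^w$ for expectations in this pass and $\mathbb E$ for those in the plain pass.

**Lemma 2.1** (Unbiasedness and planting). *In either pass, the tables of items with disjoint spans are independent. In the plain pass, $\mathbb E\,c_\alpha(x)=1$ for all $x\in L_\alpha$. For every function $F$ of the tables,*

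$$\mathbb E^w F=\mathbb E\,[c(w)F].$$

**Example 2.2** (A global constraint with $\kappa=1$). Let the LM be uniform on $\{0,1,2,\dashv\}$ at every step. Let $H\ge4$, and let $\mathcal L$ consist of the sequences of length $H$ that lie in $\{0,1\}^*{\dashv}$ or equal $22\cdots2{\dashv}$. Valid sequences are equally likely, so $\kappa=1$. Masking nevertheless gives $22\cdots2{\dashv}$ probability $1/3$.

By Theorem 3.1 of Anonymous (2026), the expected number of calls that CARS rejects before its first valid sample is

$$\sum_v \Pr[\text{the token after }v\text{ is invalid}]\;\frac{P(v)}{P(v)+P(\mathcal L\setminus v\Sigma^*)},$$

summed over proper prefixes $v$ of valid sequences. Take the $2^t$ binary prefixes of length $t=\lceil(H+1)/2\rceil$. Each has $P(v)=4^{-t}\le Z\le2^{-H}$ and an invalid next token with probability at least $1/2$. They alone contribute at least $2^{H-t-2}\ge2^{H/2-3}$ rejections.

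## 3 Speed: how many calls does an exact sample take?

**Theorem 3.1** (Exact sampling). *There is an algorithm that takes $G$, $H$, $b$ and $K\ge1$, and has the following guarantee for every LM with $\kappa\le K$. Its output has law exactly $\pi$, its expected number of LM calls is*

$$O\big(K^2\,b\,g\,H^5+gH|\Sigma|\big),$$

*and its expected running time is $K^2\cdot\mathrm{poly}(|G|,|\Sigma|,H,b)$.*

The proof has three steps, each proved in Appendix A. The first says that no single sequence, however likely, can inflate the estimate by much when it is planted.

**Lemma 3.2** (Planted mass). *If $R=1$ and $\kappa\le K$, then for every $w\in\mathcal L$,*

$$\mathbb E^w\hat Z\le\Big(1+\frac{K^2}{N}\Big)^{H-1}Z .$$

A planted pair is one draw among $N$. Whatever is later built around it can raise the conditional probability of each of its two halves by at most $K$. So each of the at most $H-1$ planted pairs costs a factor $1+K^2/N$, regardless of its depth in the tree.

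We fix $N=\lceil2K^2H\rceil$, so that $\mathbb E^w\hat Z\le2Z$. The second step builds a Markov chain $T$ on $\mathcal L$. From $w$, run a pass planted at $w$, obtaining $\hat Z$. Run an independent plain pass, obtaining $\hat Z'$ and $w'$. Move to $w'$ with probability $\hat Z'/(\hat Z+\hat Z')$, and otherwise stay at $w$.

**Lemma 3.3** (One step). *The chain satisfies $\pi T=\pi$, and $T(w,w')\ge\pi(w')/4$ for all $w,w'\in\mathcal L$.*

After $k$ steps the error is exponentially small in $k$. The third step cancels it, using an expensive branch that is almost never taken.

**Lemma 3.4** (Removing the error). *Let $\pi$ be a distribution on a finite set, with all probabilities at least $p_0\le1/2$. Let $T$ satisfy the conclusions of Lemma 3.3. Given $p_0$ and one state, one can sample exactly from $\pi$ with $O(\log(1/p_0))$ simulated steps of $T$ in expectation, asking for the full table of $\pi$ only with probability $p_0^2$.*

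**Putting the steps together.** Take $p_0=2^{-bH}$. There are at most $1/p_0$ complete sequences of length at most $H$, so tabulating $\pi$ with probability $p_0^2$ costs at most one call in expectation. There are $O(bH)$ steps of $T$ in expectation, each making $O(K^2gH^4)$ calls. The width-one calls are made once. Parsing and bookkeeping take polynomial time per draw. This proves Theorem 3.1.

Lemma 3.2 also estimates the valid mass. By Lemma 2.1, $\mathbb E\hat Z=Z$ and $\mathbb E\hat Z^2=\sum_wP(w)\,\mathbb E^w\hat Z$. So one pass with $N=O(K^2H/\varepsilon^2)$ has relative standard deviation at most $\varepsilon$.

## 4 Scope: which models are affordable?

The lower bounds in this section allow unlimited computation and a constant error. Call a sampler *accurate* on a model if its output is within total variation distance $1/5$ of $\pi$.

**Theorem 4.1** (The exponent is two). *For every $K\ge2$ there is a grammar with $g=2$, $H=3$ and $|\Sigma|\le K+1$, and a value $b=O(\log K)$, with the following property. Every sampler that is accurate on all models with $\kappa\le K$ makes at least $\lfloor K\rfloor^2/5-1$ calls in expectation on some model with $\kappa=1$.*

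On this family Theorem 3.1 gives $O(K^2\log K)$, so its dependence on $K$ is optimal up to the logarithm. The hard model has $\kappa=1$. A bound on $\kappa$ must therefore be supplied: no sampler is accurate on all models while paying only for the true $\kappa$.

**Memory.** Context sensitivity can be bounded without reference to a grammar. Define

$$\mathrm{var}_k(P)=\max\big|\ln P(a\mid u)-\ln P(a\mid u')\big|,$$

over tokens $a$ and prefixes $u,u'$ of equal length less than $H$ that differ only before their last $k$ tokens.

**Theorem 4.2** (Memory threshold). *Let $1\ge\nu_0\ge\nu_1\ge\dots\ge0$ and $V_H=\sum_{k<H}\nu_k$. Consider the models with $\mathrm{var}_k(P)\le\nu_k$ for all $k$.*

*(a) Each has $\kappa\le e^{4V_H}$ on every grammar. Exact sampling therefore takes $O(e^{8V_H}bgH^5+gH|\Sigma|)$ calls in expectation.*

*(b) There is a regular constraint with a grammar of size $O(H)$, with $|\Sigma|=3$ and $b=2$, on which every sampler accurate on all these models needs at least $2^{\lfloor V_H/4\rfloor}/5-1$ expected calls for one of them.*

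*Hence polynomial-cost sampling for the class, exact or approximate, is possible if and only if $V_H=O(\log H)$.*

For power-law memory $\nu_k=(k+1)^{-s}$, the cost is polynomial exactly when $s\ge1$. At this rate of decay, a Markov approximation with a guaranteed small total error would need an order polynomial in $H$, and so exponentially many states. Short memory is only one way to have small $\kappa$: a model that follows an unambiguous weighted grammar can remember an open bracket indefinitely and still have $\kappa=1$.

**Other constraints.** CARS needs only an oracle that tells whether a prefix can be completed. Part (a) cannot hold at that level of generality.

**Proposition 4.3** (The grammar is needed). *There are constraints with a linear-time prefix oracle on which every sampler accurate on all models with $\sum_k\mathrm{var}_k(P)\le1$ and $b=2$ needs $2^{\Omega(H^{1/3})}$ expected calls.*

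## 5 What a pilot run buys

The parameter $\kappa$ ranges over all contexts, including those the model almost never produces. In this section $G$ is unambiguous, as LL and LR grammars are, and nothing is assumed about $\kappa$.

When $\alpha$ occurs in the parse of $w$, write $x$ for its yield and $(u,v)$ for its context there. For $t\ge1$, the *entangled mass* is

$$\eta_t=\sum_\alpha\ \min_{\sigma}\ \pi\big\{w:\ \alpha\text{ occurs in }w\text{ and }P_\alpha(x\mid u,v)>t\,\sigma(x)\big\},$$

where $\sigma$ ranges over distributions on $L_\alpha$. One choice of $\sigma$ is the law of the yield given that $\alpha$ occurs. So $\eta_t$ is at most the expected number of constituents of a valid sample whose pointwise mutual information with their context exceeds $\ln t$.

Always $\eta_\kappa=0$, but $\eta_t$ can vanish much earlier. Suppose $P$ is an unknown HMM with $h$ states. Then each $P_\alpha(\cdot\mid u,v)$ is a mixture of at most $h^2$ fixed laws, indexed by the states at the two ends of the span. Averaging these laws gives a $\sigma$ that shows $\eta_{h^2}=0$, whatever $\kappa$ is.

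**The pilot.** Draw $R$ independent exact samples, for instance with CARS. Let the $r$-th reference of $\alpha$ be its context in the $r$-th sample if it occurs there, and an arbitrary context otherwise. Let $Q$ be the law of the output of Algorithm 1 with these references.

**Theorem 5.1** (Amortized sampling). *Let $G$ be unambiguous and let $P$ be any LM.*

*(a) For $t\ge1$ and $\varepsilon\in(0,1)$, take $R=\lceil4tM/\varepsilon\rceil$ and $N=\lceil H^2R^6/\varepsilon^2\rceil$. Then*

$$\mathbb E_{\mathrm{pilot}}\ \mathrm{TV}(Q,\pi)\le\eta_t+\varepsilon .$$

*Given the pilot, each further independent sample from $Q$ costs $\mathrm{poly}(t,g,H,|\Sigma|,1/\varepsilon)$ calls.*

*(b) Fix any references and any $N$. Draw a fresh $w\sim\pi$. Let $\hat Z$ come from a pass planted at $w$ and $\hat Z'$ from an independent plain pass, and put $\xi=\max(0,\,1-\hat Z'/\hat Z)$. Then*

$$\mathrm{TV}(Q,\pi)\le\mathbb E\,\xi .$$

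*With the choices in (a), the average of $\mathbb E\,\xi$ over pilots is at most $2(\eta_t+\varepsilon)$.*

A small valid mass is thus paid for only during the pilot, however many samples follow. Since $\xi\in[0,1]$, a further $O(\varepsilon^{-2}\log(1/\delta))$ exact samples determine $\mathbb E\,\xi$ to within $\varepsilon$ with confidence $1-\delta$. A practitioner can therefore certify the sampler without knowing $\kappa$ or $\eta_t$.

The pilot cannot be dropped. The hard models of Theorem 4.2(b) with $\nu_k\equiv1$ need $2^{\Omega(H)}$ calls, and we show in Appendix A that they have $\eta_2=0$.

## 6 Related Work

Anonymous (2026) analyzes the samplers of Parys et al. (2026) and proves CARS optimal among prefix-based strategies. Our sampler lies outside that class. Unlike CARS, it needs the grammar itself, and its exactness rests on a bound on $\kappa$. Markov chain and sequential Monte Carlo methods for constrained generation (Anaya Gonzalez et al., 2025; Loula et al., 2025) converge in the limit. Sun & Meel (2026) handle nondeterministic automata in polynomial time, with error measured against HMM-guided decoding. They name context-free constraints and the removal of the HMM as future work. Theorem 3.1 does both for models of bounded context sensitivity. Memory conditions like those of Theorem 4.2 are classical for unconstrained chains (Comets et al., 2002).

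The closest technical work concerns counting. Meel & de Colnet (2026) gave the first fully polynomial approximation scheme for the number of words of a grammar. Canonical parses, the sum over antichains and the substitution argument in Lemma 3.2 come from that paper. *A Simple Unbiased Estimator for #CFG and #DNNF* (2026) treats the same problem with a particle estimator. Algorithm 1 is a close relative of that estimator and of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017), and the product form of Lemma 3.2 parallels the variance bound of Cérou et al. (2011) for chains. What is new here is that the weights are a black box that does not factor over the grammar. This is the role of the reference contexts and of the parameters $\kappa$ and $\eta_t$.

Planting is conditional sequential Monte Carlo (Andrieu et al., 2010). The use of Jensen's inequality in Lemma 3.3 follows Andrieu et al. (2018), with the acceptance rule of Barker (1965). The rare expensive branch in Lemma 3.4 is the idea of Göbel et al. (2024). Their reduction computes the law of the approximate sampler. We only simulate the chain, using the Bernoulli factory of Huber (2016), and this keeps the cost quadratic in $K$.

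Theorem 5.1 uses truncated importance sampling in the manner of Chatterjee & Diaconis (2018), and its certificate is a form of bidirectional Monte Carlo (Grosse et al., 2015). Kakade et al. (2023) and Liu & Moitra (2025) also use representative histories, to learn low-rank sequence models from queries. Theorem 5.1 assumes no rank bound.

## Reproducibility Statement

The results are theoretical, and the proofs have not been machine-checked. The only external theorem used in Appendix A is that of Huber (2016), stated where it is needed. We have not measured $\kappa$ or $\eta_t$ on deployed models, and both can be very large when a model copies long, variable substrings. The polynomials have not been optimized, and we claim no speedup over CARS on existing benchmarks.

## A Proofs

### A.1 The exact sampler

**Lemma 2.1.** Give each item its own independent source of randomness. The table of $\alpha$ depends only on the sources of items whose spans lie inside that of $\alpha$. Planted draws are deterministic, so the independence claim holds in both passes.

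Let $x=yz$ be split by its canonical branch $(\beta,\gamma)$. In the plain pass, given the narrower tables, $c_\alpha(x)$ has mean $c_\beta(y)c_\gamma(z)$. This includes the case $q_\beta(y)q_\gamma(z)=0$, where both are zero. Independence and induction on width give $\mathbb E\,c_\alpha(x)=1$.

For the last claim, describe an outcome by the number $n(y,z)$ of times each pair is drawn at each branch. Given the narrower tables, the counts at a branch are multinomial. Forcing one draw to be a canonical pair $(y,z)$ of positive probability multiplies the probability of each count vector by

$$\frac{n(y,z)}{Nq_\beta(y)q_\gamma(z)}=\frac{c_\alpha(yz)}{c_\beta(y)c_\gamma(z)}.$$

If every pair in the canonical parse of $w$ is drawn, these factors telescope over the parse to $c(w)$, since the tables at the leaves equal $1$. Otherwise the outcome is impossible in the planted pass. In the plain pass it then has $c(w)=0$, because a string with table value zero is never drawn by a parent. So the planted law has density $c(w)$ with respect to the plain law. ∎

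For the next two proofs $R=1$. We drop the index $r$ and write

$$Z_\alpha=\sum_{x\in L_\alpha}f_\alpha(x),\qquad \mu_\alpha=f_\alpha/Z_\alpha .$$

Thus $\mu_\alpha$ is the law $P_\alpha$ in the reference context.

**Lemma A.1** (Substitution). *Assume $\kappa\le K$. Let $\beta_1,\dots,\beta_s$ be items with disjoint spans inside the span of $\alpha$, and let $y_i\in L_{\beta_i}$. Let $X$ be the set of $x\in L_\alpha$ that have a derivation from $\alpha$ containing each $\beta_i$ with yield $y_i$. Then*

$$\mu_\alpha(X)\le\prod_{i=1}^sK\mu_{\beta_i}(y_i).$$

*Proof.* A *frame* $\varphi$ assigns tokens to the positions of $\alpha$ outside the spans of the $\beta_i$, so that $\alpha$ derives the sentential form with the nonterminal of $\beta_i$ in the $i$-th gap. Each $x\in X$ equals $\varphi[y_1,\dots,y_s]$ for some frame. Every filling $\varphi[y'_1,\dots,y'_s]$ with $y'_i\in L_{\beta_i}$ lies in $L_\alpha$. The gaps have fixed positions, so the filled string determines both the frame and the filling.

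Fill all gaps but the $i$-th, and surround the result with the reference context of $\alpha$. This is a context of $\beta_i$. By the definition of $\kappa$,

$$\mu_\alpha(\varphi[\dots,y_i,\dots])\le K\mu_{\beta_i}(y_i)\sum_{y'\in L_{\beta_i}}\mu_\alpha(\varphi[\dots,y',\dots]),$$

whatever fills the other gaps. Apply this for $i=1,\dots,s$ in turn, and then sum over frames. The remaining sum runs over distinct elements of $L_\alpha$, so it is at most $1$. ∎

**Lemma 3.2.** Let $\mathcal T$ be the set of items in the canonical parse of $w$. Write $x_\delta$ for the yield of $\delta\in\mathcal T$, and $\delta_0,\delta_1$ for its children if it is internal. For every item put

$$h_\alpha(x)=\mathbb E^wc_\alpha(x),\qquad D_\alpha=\frac{\mathbb E^wm_\alpha}{Z_\alpha}=\sum_x\mu_\alpha(x)h_\alpha(x).$$

Since $R=1$, we have $c_\beta(y)/q_\beta(y)=m_\beta/f_\beta(y)$. By independence of the two children, the planted draw at an internal $\delta\in\mathcal T$ adds to $c_\delta(x_\delta)$ an amount with mean

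$$J_\delta=\frac{D_{\delta_0}D_{\delta_1}}{N\,\mu_{\delta_0}(x_{\delta_0})\,\mu_{\delta_1}(x_{\delta_1})}.$$

Let $x=yz\in L_\alpha$ have canonical branch $(\beta,\gamma)$. The unplanted draws add to $c_\alpha(x)$ an amount with conditional mean at most $c_\beta(y)c_\gamma(z)$. Hence

$$h_\alpha(x)\le h_\beta(y)h_\gamma(z)+J_\alpha\,\mathbf 1[\alpha\in\mathcal T,\ x=x_\alpha],$$

while $h_\alpha\equiv1$ at width one.

Call a set of internal nodes of $\mathcal T$ with disjoint spans an *antichain*. Unrolling the inequality along the canonical parse of $x$ gives

$$h_\alpha(x)\le\sum_{\mathcal A}\ \prod_{\delta\in\mathcal A}J_\delta .$$

Here $\mathcal A$ ranges over the antichains, including the empty one, whose members $\delta$ all occur in that parse with yield $x_\delta$. In that case the children of each $\delta$ also occur, with yields $x_{\delta_0}$ and $x_{\delta_1}$, because a canonical branch depends only on the item and its yield.

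Average over $x\sim\mu_\alpha$, and apply Lemma A.1 to the $2|\mathcal A|$ children of each antichain. The factors $\mu$ cancel, leaving

$$D_\alpha\le F_\alpha:=\sum_{\mathcal A\text{ inside the span of }\alpha}\ \prod_{\delta\in\mathcal A}\frac{K^2}{N}D_{\delta_0}D_{\delta_1}.\tag{1}$$

This holds for every item $\alpha$, whether or not it lies in $\mathcal T$.

At a leaf of $\mathcal T$ we have $F_\alpha=1$. At an internal node $\alpha$, an antichain inside its span is either $\{\alpha\}$ or a union of antichains inside its two children. Using (1) for the children,

$$F_\alpha=F_{\alpha_0}F_{\alpha_1}+\frac{K^2}{N}D_{\alpha_0}D_{\alpha_1}\le\Big(1+\frac{K^2}{N}\Big)F_{\alpha_0}F_{\alpha_1}.$$

There are at most $H-1$ internal nodes, so the sum over all antichains of $\mathcal T$ is at most $(1+K^2/N)^{H-1}$. By (1), this bounds $D_\rho$ for every root item $\rho$, of any length. Finally $f_\rho=P$, so $\mathbb E^w\hat Z=\sum_\rho Z_\rho D_\rho$ and $\sum_\rho Z_\rho=Z$. ∎

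**Lemma 3.3.** Let $c'$ be the root table of the plain pass. From $w$, the probability of proposing and accepting $w'$ is

$$(\mathbb E^w\otimes\mathbb E)\Big[\frac{c'(w')P(w')}{\hat Z+\hat Z'}\Big]=P(w')\;(\mathbb E^w\otimes\mathbb E^{w'})\Big[\frac1{\hat Z+\hat Z'}\Big],$$

by Lemma 2.1. The last expectation is symmetric in $w$ and $w'$, so $T$ is reversible with respect to $\pi$. By Jensen's inequality and Lemma 3.2, that expectation is at least $1/(4Z)$. Rejections only add to $T(w,w)$. ∎

**Lemma 3.4.** We use the following theorem of Huber (2016). Given $C>1$, $\epsilon\in(0,1)$ and independent flips of a coin with unknown bias $p\le(1-\epsilon)/C$, one can produce a flip with bias exactly $Cp$, using at most $9.5\,C/\epsilon$ flips in expectation.

Let $\Pi$ be the matrix whose rows all equal $\pi$, and write $T=\frac18\Pi+\frac78U$. Then $U$ is stochastic and $\pi U=\pi$. Consequently

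$$T^k=(1-\lambda)\Pi+\lambda U^k,\qquad\lambda=(7/8)^k .$$

Let $k=O(\log(1/p_0))$ be the least integer with $\lambda\le p_0^3$. Put $\tau=p_0^2$ and $\theta=\lambda(1-\tau)/\tau\le p_0$. Starting from the given state $w_0$, the sampler does the following.

- With probability $1-\tau$, it runs $k$ steps of $T$ and outputs the result.
- With probability $\tau$, it obtains the table of $\pi$ and runs $k$ steps of $U$, reaching a state $y$. It outputs a draw from $(1+\theta)\pi-\theta\mathbf 1_y$. This is a distribution because $\theta\le p_0\le\pi(y)$.

With $\omega=U^k(w_0,\cdot)$, the output has law

$$(1-\tau)\big(\pi+\lambda(\omega-\pi)\big)+\tau\big(\pi+\theta(\pi-\omega)\big)=\pi .$$

It remains to simulate a step of $U$ from $w$ when $\pi$ is known. Choose $w'$ uniformly. Let $p=T(w,w')$ and $s=\pi(w')/8$, so $p\ge2s$. A step of $T$ from $w$ gives a coin of bias $1-p$. Since $(1-p)/(1-s)\le1-s$, Huber's theorem applies with $C=1/(1-s)$ and $\epsilon=s$. It gives a coin of bias $(1-p)/(1-s)$ in $O(1/p_0)$ expected steps.

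Accept $w'$ if this coin shows tails and an independent coin of bias $1-s$ shows heads. That has probability $p-s=\frac78U(w,w')$. Repeat until some $w'$ is accepted; the result has law $U(w,\cdot)$.

There are at most $1/p_0$ states, so this takes $O(1/p_0)$ trials and $O(p_0^{-2})$ steps of $T$ in expectation. The expected total is at most $k+\tau k\cdot O(p_0^{-2})=O(k)$ steps. ∎

### A.2 The threshold and the lower bounds

**Lemma A.2** (Hidden sequence). *Let $P_0$ be a model. Let $P_z$, for $z$ in a set of size $n$, be models with distinct sequences $w_z\in\mathcal L$ such that $P_z(w_z)/P_z(\mathcal L)\ge2/5$. Suppose that any one call reveals a difference between $P_z$ and $P_0$ for at most $s$ values of $z$. Then a sampler accurate on every $P_z$ makes at least $(n/5-1)/s$ expected calls on $P_0$.*

*Proof.* On $P_z$ the sampler outputs $w_z$ with probability at least $1/5$. With the same randomness, its runs on $P_z$ and $P_0$ agree until a call reveals a difference. So, for the run on $P_0$,

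$$\tfrac15\le\Pr[\text{some call would reveal }z]+\Pr[\text{the output is }w_z].$$

Summing over $z$ gives $n/5\le s\,\mathbb E[\text{calls}]+1$. ∎

**Theorem 4.1.** Let $d=\lfloor K\rfloor$ and $B=d^2-d+1$. Use the rules $S\to XY$, $Y\to XE$, $E\to{\dashv}$ and $X\to1\mid\dots\mid d$.

Under $P_0$ the first two tokens are uniform. The third is $\dashv$ with probability $1/(2B)$, and the remaining probability is spread evenly. For $z\in\{1,\dots,d\}^2$, the model $P_z$ differs only after the prefix $z$, where $\dashv$ has probability $1/2$ and the rest is again spread evenly. All probabilities are at least $1/(2d^2)$.

Under $P_0$ valid sequences are equally likely, so $\kappa=1$. Under $P_z$, the root has one context and the item of $E$ has one string. Each other item has $d$ strings, and its law is uniform in every context but one. In that context one string has probability $B/d^2$ and the others have $1/d^2$. Hence $\kappa\le d\le K$.

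Finally, the sequence $w_z=z{\dashv}$ has conditional probability

$$\frac{B}{B+d^2-1}=\frac{d^2-d+1}{2d^2-d}\ge\frac25,$$

because $d^2-3d+5\ge0$. Apply Lemma A.2 with $n=d^2$ and $s=1$. ∎

**Theorem 4.2.** Write $V=V_H$.

(a) If $|u|=|u'|$, multiplying the bounds token by token gives $P(x\mid u)\le e^VP(x\mid u')$. For $x,x'\in L_\alpha$ and two contexts of $\alpha$, we apply this four times:

$$\frac{P(uxv)}{P(ux'v)}\le e^{V}\frac{P(x\mid u)}{P(x'\mid u)}\le e^{3V}\frac{P(x\mid u')}{P(x'\mid u')}\le e^{4V}\frac{P(u'xv')}{P(u'x'v')}.$$

Taking reciprocals and summing over $x'$ gives $P_\alpha(x\mid u,v)\le e^{4V}P_\alpha(x\mid u',v')$. Now apply Theorem 3.1.

(b) Let $m=\lfloor V/4\rfloor$; the claim is trivial if $m=0$. Let $\mathcal L$ consist of the sequences $w_z=z\,0^{H-m-1}{\dashv}$ for $z\in\{0,1\}^m$. It has an unambiguous right-linear grammar of size $O(H)$.

The model $P_0$ is uniform on $\{0,1,\dashv\}$. The model $P_z$ differs only at the prefixes of $w_z$ of lengths $j=m,\dots,H-1$. There the next token of $w_z$ has probability $(1+\nu_j/2)/3$, and each other token has probability $(1-\nu_j/4)/3\ge1/4$.

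At each length $j$ at most one prefix is changed, and its log-probabilities move by at most $\nu_j$. Distinct prefixes of length $j$ that share their last $k$ tokens have $k<j$, and so $\nu_j\le\nu_k$. Thus $\mathrm{var}_k(P_z)\le\nu_k$.

For $\nu\in[0,1]$ we have $\ln(1+\nu/2)\ge0.4\nu$. The probability of $w_z$ is therefore multiplied by at least

$$e^{0.4(V-m)}\ge e^{1.2m}\ge2^m,$$

while the other valid sequences are unchanged. So $w_z$ has conditional probability at least $1/2$. Apply Lemma A.2 with $n=2^m$ and $s=1$.

If $V_H=O(\log H)$, the bound in (a) is polynomial. Otherwise the bound in (b) exceeds every polynomial along a subsequence of lengths. ∎

For the remark after Theorem 5.1, note that $P_z$ is constant on $\mathcal L\setminus\{w_z\}$ and no smaller at $w_z$. So at each item, every conditional law is a mixture of the uniform law and one fixed point mass. Taking $\sigma$ to be their average shows that $\eta_2=0$.

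**Proposition 4.3.** For $m\ge1$, let $\mathcal L$ consist of the sequences $w_z=(z0)^{2m^2}{\dashv}$ with $z\in\{0,1\}^m$. Then $H=\Theta(m^3)$, and prefixes can be checked in linear time.

Let $P_0$ be uniform on $\{0,1,\dashv\}$ and put $\nu=1/m$. The model $P_z$ differs only at prefixes that end in $z$ and whose length is $m$ modulo $m+1$. There the token $0$ has probability $(1+\nu/2)/3$, and each other token has probability $(1-\nu/4)/3$. Thus $\mathrm{var}_k\le1/m$ for $k<m$, and $\mathrm{var}_k=0$ for $k\ge m$.

The probability of $w_z$ is multiplied by at least $e^{0.8m}\ge2^m$, and no other valid sequence changes. One call tests at most $2m^2$ values of $z$. Lemma A.2 gives at least $(2^m/5-1)/(2m^2)$ expected calls. ∎

### A.3 The pilot

Fix the references. Put

$$\Delta=\frac{\mathbb E|\hat Z-Z|}{2Z},\qquad\bar\mu_\alpha(x)=\max_rP_\alpha(x\mid u_{\alpha,r},v_{\alpha,r}).$$

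A constituent $x$ at item $\alpha$ in context $(u,v)$ is *covered* if $P_\alpha(x\mid u,v)\le R\,\bar\mu_\alpha(x)$. Let $\Gamma$ be the expected number of uncovered constituents in the parse of $w\sim\pi$.

**Lemma A.3** (Errors add). *If $G$ is unambiguous, then $\Delta\le\Gamma+HR^3/(2\sqrt N)$.*

*Proof.* Since $G$ is unambiguous, every draw is canonical. For an item and one of its contexts, define

$$\mathrm{Err}(\alpha,u,v)=\mathbb E\,\Big|\sum_{x\in L_\alpha}(c_\alpha(x)-1)P(uxv)\Big|.$$

It is zero at width one. At a branch $(\beta,\gamma)$, write

$$c_\alpha(yz)-1=\big(c_\alpha(yz)-c_\beta(y)c_\gamma(z)\big)+\big(c_\beta(y)-1\big)+c_\beta(y)\big(c_\gamma(z)-1\big).$$

The table $c_\beta$ is nonnegative, has mean $1$ and is independent of $c_\gamma$. Therefore

$$\mathrm{Err}(\alpha,u,v)\le\sum_{(\beta,\gamma)}\Big[\mathrm{Loc}+\sum_{z\in L_\gamma}\mathrm{Err}(\beta,u,zv)+\sum_{y\in L_\beta}\mathrm{Err}(\gamma,uy,v)\Big],$$

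where the local error of the branch in this context is

$$\mathrm{Loc}=\mathbb E\,\Big|\sum_{y,z}\big(c_\alpha(yz)-c_\beta(y)c_\gamma(z)\big)P(uyzv)\Big|.$$

Unroll this inequality from the root items. Each pair of an item and a context arises at most once, since otherwise some sentence would have two parses. So $\mathbb E|\hat Z-Z|$ is at most the sum of $\mathrm{Loc}$ over all branches and contexts.

Fix one branch and one context. Write $W(y,z)=P(uyzv)$, with marginal sums $W_1(y)$ and $W_2(z)$ and total $W_*$. Then

$$P_\beta(y\mid u,zv)=\frac{W(y,z)}{W_2(z)},\qquad P_\gamma(z\mid uy,v)=\frac{W(y,z)}{W_1(y)}.$$

Call $(y,z)$ *good* if both constituents are covered. Multiplying their two inequalities gives

$$W(y,z)^2\le R^2\,\bar\mu_\beta(y)\,\bar\mu_\gamma(z)\,W_1(y)\,W_2(z).\tag{2}$$

The other pairs contribute at most $2\sum_{\text{not good}}W(y,z)$ to $\mathrm{Loc}$, by unbiasedness.

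For the good pairs, let

$$Y_\beta=\sum_{r=1}^R\frac{m_{\beta,r}}{\sum_{y\in L_\beta}f_{\beta,r}(y)},$$

so that $\mathbb EY_\beta=R$. In the definition of $q_\beta(y)$, keep only the reference that attains $\bar\mu_\beta(y)$. This gives $c_\beta(y)/q_\beta(y)\le RY_\beta/\bar\mu_\beta(y)$ whenever $c_\beta(y)>0$. The same holds for $\gamma$.

Given the two child tables, the good part of the sum in $\mathrm{Loc}$ is a centered average of $N$ independent terms. By (2), its conditional variance is at most

$$\frac1N\sum_{\text{good}}\frac{\big(c_\beta(y)c_\gamma(z)W(y,z)\big)^2}{q_\beta(y)q_\gamma(z)}\le\frac{R^4}{N}\,Y_\beta Y_\gamma\,X,\qquad X=\sum_{y,z}c_\beta(y)c_\gamma(z)W_1(y)W_2(z),$$

where pairs of probability zero are omitted from the first sum. By independence, $\mathbb E[Y_\beta Y_\gamma]=R^2$ and $\mathbb EX=W_*^2$. By Cauchy–Schwarz, the good part has expected absolute value at most

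$$\frac{R^2}{\sqrt N}\,\mathbb E\sqrt{Y_\beta Y_\gamma X}\le\frac{R^3W_*}{\sqrt N}.$$

Now sum over branches and contexts. Each sentence is counted once per internal node of its parse, so the totals $W_*$ sum to at most $HZ$. A pair that is not good contains an uncovered constituent, and each constituent belongs to at most one pair. So those pairs have total weight at most $\Gamma Z$. Hence $\mathbb E|\hat Z-Z|\le2\Gamma Z+HR^3Z/\sqrt N$. ∎

**Lemma A.4** (Coverage). *With references taken from $R$ independent exact samples,*

$$\mathbb E_{\mathrm{pilot}}\,\Gamma\le\eta_t+2tM/R .$$

*Proof.* Fix $\alpha$ and a distribution $\sigma$ that attains the minimum in its term of $\eta_t$. Given that $\alpha$ occurs in $w\sim\pi$ with context $(u,v)$, its yield has law $P_\alpha(\cdot\mid u,v)$, by unambiguity. Divide the occurrences of $\alpha$ into three kinds.

Those with $P_\alpha(x\mid u,v)>t\sigma(x)$ are counted in $\eta_t$.

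Those with $P_\alpha(x\mid u,v)<(t/R)\sigma(x)$ have total probability at most $t/R$.

For the rest, call a context *$x$-rich* if $P_\alpha(x\mid u,v)\ge(t/R)\sigma(x)$. Let $s(x)$ be the probability that $\alpha$ occurs in a sample from $\pi$ with an $x$-rich context, whatever its yield. Occurrences of the third kind with yield $x$ have probability at most $t\sigma(x)s(x)$. If some pilot sample has an $x$-rich context, then $R\bar\mu_\alpha(x)\ge t\sigma(x)$ and all these occurrences are covered. The expected uncovered mass of the third kind is therefore at most

$$\sum_x t\,\sigma(x)\,s(x)\big(1-s(x)\big)^R\le t/R .$$

Sum over the $M$ items. ∎

**Theorem 5.1.** We have $Q(w)=\mathbb E[c(w)P(w)/\hat Z]$ and $\pi(w)=\mathbb E[c(w)P(w)/Z]$. Hence

$$\mathrm{TV}(Q,\pi)\le\tfrac12\,\mathbb E\Big[\hat Z\,\Big|\frac1{\hat Z}-\frac1Z\Big|\Big]=\Delta .$$

With the stated $R$ and $N$, Lemmas A.3 and A.4 give $\mathbb E_{\mathrm{pilot}}\Delta\le\eta_t+\varepsilon/2+\varepsilon/2$. This proves (a).

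By Lemma 2.1, a pass planted at $w\sim\pi$ has density $\sum_w\pi(w)c(w)=\hat Z/Z$ with respect to a plain pass. Therefore

$$\mathbb E\,\xi=\frac{\mathbb E\max(0,\hat Z_1-\hat Z_2)}{Z}=\frac{\mathbb E|\hat Z_1-\hat Z_2|}{2Z},$$

where $\hat Z_1$ and $\hat Z_2$ come from independent plain passes. This is at least $\Delta$ by Jensen's inequality, and at most $2\Delta$ by the triangle inequality. Both claims of (b) follow. ∎
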